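\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\f}{\mathtt{f}}
\newcommand{\asum}{\mathtt{sum}}
\newcommand{\p}{\mathtt{phist}}
\newcommand{\cnt}{\mathsf{c}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\title{A short proof of bounded discrimination capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the theorem of Seo, Loukas and Perraudin that sums and
projective histograms can tell apart a prescribed number of adversarially
chosen multisets. We prove it in a few lines, by letting each output record
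the multiplicity of a single point. The argument needs neither a
discretization nor linear algebra, and it separates the multisets exactly.
We also treat normalized features and smooth kernels, and we correct the
lower bound that accompanies the theorem.
\end{abstract}

\section{Introduction}

A graph neural network sees a neighborhood, or a whole graph, through an
aggregation function that turns a multiset of features into one vector.
Its ability to classify graphs therefore depends on which multisets this
function keeps apart.

Seo, Loukas and Perraudin~\cite{seo} measure this ability by a game. An
adversary names $t$ multisets in $\bbR^d$, and the learner answers with a map
$\varphi$ that is applied to every element before aggregation. Their main
result~\cite[Theorems 2.2 and 2.3]{seo} is that the learner wins with a sum
having $t$ outputs, and also with $d$ one-dimensional histograms of $b$ bins
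each when $bd\ge t$. In the second case there are at least $(bd)!$ winning maps.

Our first and principal contribution is a short proof of this result, including
the count. Any $t$ multisets can be told apart by their multiplicities at $t-1$
points. We give each of these points a bin of its own and let nothing else
enter any bin. The histogram is then the list of these multiplicities.
Appendix~\ref{app:main} contains the whole argument and relies on no other result.

Our second contribution concerns the lower bound~\cite[Theorem 2.1]{seo} that
motivates the game. It is false as stated, and we prove a version that holds
for fixed-precision outputs of linear growth.

Third, we consider maps $\varphi$ that are confined to $[-1,1]^d$, as they are
in implementations. For finite multisets, we show that the capacity of the
histogram is then exponential in $d$ with the uniform kernel, and unbounded
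with a continuous one. The latter statement confirms a conjecture of~\cite{seo}.

\subsection{The new proof in view of the literature}

Two groups of works are relevant. The first asks when a sum is injective.
Over a countable alphabet one real output suffices: see Zaheer et
al.~\cite{zaheer} for sets, Xu et al.~\cite{xu} for multisets of bounded size,
and Pellegrini et al.~\cite[Proposition 1]{pellegrini}, who use random real
features, for all finite multisets. Amir et al.~\cite{amir} obtain injective
sums from networks with analytic activations. For finite multisets, the
statement about sums is thus well understood. These constructions do not apply
to a histogram with a uniform kernel, whose summands are zeros and ones.

The second group bounds the precision of the features. Closest to us, Aamand et
al.~\cite{aamand} separate multisets by summing one-hot vectors or random bits.
Adapted to histograms, their random construction handles finite multisets when
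$\binom t2<b^d$. This is strong for large $d$, but it misses $t=bd$ in low
dimension, for instance whenever $d=2$ and $b\ge2$. We use it in
Section~\ref{sec:normalized} only.

We know of no argument for the full histogram theorem other than the original
one, from which we keep the plan of selecting a few distinguishing counts and
routing them to the output. The selection step, asserted without proof
in~\cite{seo}, is a form of Bondy's theorem~\cite{bondy}, and we include its
standard proof (see also~\cite{bollobas}). Our simplification lies in selecting
points instead of cells, and in making each point visible to one channel only.

\paragraph{Notation.} Vectors are bold, and $[\bx]_i$ is the $i$-th coordinate
of $\bx$. Features lie in a nonempty bounded set $D\subset\bbR^d$, and $B_p(1)$
is the unit ball of the $\ell_p$-norm. Theorems 2.1--2.3 carry the numbers of
their counterparts in~\cite{seo}.

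\section{The capacity of sums and histograms}

We begin with the objects to be distinguished.

\begin{definition}
A multiset $\cX$ is given by a multiplicity function
$\cnt_\cX\colon\bbR^d\to\{0,1,2,\dots\}$ that vanishes outside $D$. Its size
$|\cX|$ counts elements with multiplicity and may be infinite. An aggregation
function assigns a vector to each multiset.
\end{definition}

\subsection{The dimensionality lower bound revisited}

The most ambitious goal is to distinguish all multisets up to a given precision.

\begin{definition}[$\delta$-injectivity]
Two multisets are $\delta$-close if some bijection $\pi$ between their
elements, counted with multiplicity, satisfies $\|\pi(\bx)-\bx\|_p\le\delta$
for all $\bx$.\footnote{In~\cite{seo} the inequality is printed for all pairs
of elements. We read it for matched pairs, since otherwise a multiset need not
be close to itself.} An aggregation function is $\delta$-injective if multisets
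with equal outputs are always $\delta$-close.
\end{definition}

According to~\cite[Theorem 2.1]{seo}, a $\delta$-injective function whose $m$
outputs are computable reals must have
$m\ge(2\delta)^{-d}\vol(D)/\vol(B_p(1))$. Some further hypothesis is necessary:

\begin{theorem}\label{thm:lower}
Let $\delta>0$ and let $D$ be measurable.
\begin{enumerate}
\item[(a)] On finite and countably infinite multisets there is a
$\delta$-injective function with a single integer output.
\item[(b)] Suppose that $\f$ is $\delta$-injective on finite multisets, takes
values in $\varepsilon\mathbb Z^m$, and satisfies
$\|\f(\cX)\|_\infty\le C|\cX|$, where $\varepsilon,C>0$ are constants. Then
$m\ge\delta^{-d}\vol(D)/\vol(B_p(1))$.
\end{enumerate}
\end{theorem}

(The proofs are collected in the appendices.) For $D=[-1,1]^d$, $p=\infty$ and
$\delta=1/4$, the original bound demands $m\ge2^d$, which contradicts (a). Its
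proof compares the cardinalities of two sets that are both countably infinite.
Part (b) restores the conclusion for counting histograms and for sums of
bounded fixed-precision features.

\subsection{Separating a bounded number of multisets}

Far fewer outputs are needed when $\varphi$ may depend on the inputs.

\begin{definition}[$(t,\delta)$-injectivity~\cite{seo}]
Consider an aggregation function that first applies a map $\varphi$ to each
element. It is $(t,\delta)$-injective if every list $\cX_1,\dots,\cX_t$ admits a
$\varphi$ under which members with equal outputs are $\delta$-close.
\end{definition}

We say that $\varphi$ \emph{separates} the list if members with equal outputs
are equal. Equal multisets are $\delta$-close, so separation meets the
requirement for every $\delta\ge0$ and every norm.

\paragraph{Sum.} The first function of interest is
\[
  \asum(\cX)=\sum_{\bx\in\cX}\varphi(\bx).
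\]

\begin{theorem}\label{thm:sum}
If $m\ge t-1$, any $t$ multisets are separated under $\asum$ by some $\varphi$
with $m$ outputs.
\end{theorem}

Taking $m=t$ gives~\cite[Theorem 2.2]{seo}.

\paragraph{Projective histogram.} The second function has $d$ channels with $b$
bins each. The bin centers are $p_l=(2l-1)/b-1$ for $l=1,\dots,b$, and $P$
denotes the set of centers. Given a kernel
$\kappa\colon[0,\infty)\to[0,\infty)$ and a map
$\varphi\colon\bbR^d\to\bbR^d$, bin $l$ of channel $i$ holds
\[
  [\p(\cX)]_{i,l}=\sum_{\bx\in\cX}\kappa\bigl(|[\varphi(\bx)]_i-p_l|\bigr).
\]

\begin{theorem}\label{thm:hist}
Suppose that $\kappa(0)>0$ and that $\kappa(r)=0$ for $r\ge2/b$. If
$m=bd\ge t-1$, any $t$ multisets are separated under $\p$ by at least $m!$
different maps $\varphi\colon\bbR^d\to\bbR^d$.
\end{theorem}

This contains~\cite[Theorem 2.3]{seo}, which assumes a uniform kernel of width
$1/b$, $m\ge t$ and $b=2/\delta+1$, and concludes $(t,\delta)$-injectivity in
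the $\ell_\infty$-norm with $m!$ maps. Here the number of bins is not tied to
$\delta$, and neighboring kernels may overlap.

To picture the construction, let $b=d=2$. Four well-chosen points are sent to
\[
  (-\tfrac12,\,2),\qquad(\tfrac12,\,2),\qquad(2,\,-\tfrac12),\qquad(2,\,\tfrac12),
\]
and all others to $(2,2)$. The value $2$ lies in no bin, so each of the four
bins counts the copies of one point.

\paragraph{Comparison with the original proof.} The argument in~\cite{seo}
starts with a Voronoi histogram, whose $\delta$-injectivity is derived from an
Eulerian circuit. It then writes $\p$ as a $bd\times b^d$ matrix $\bA$ applied
to such a histogram. Finally, it constructs $bd$ cells recursively and argues,
treating interior and boundary cells in turn, that their counts can be
recovered from the output. All three steps disappear here. The last one is in
fact incorrect for $d\ge2$: the rows of each channel add up to the all-ones
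row, so $\bA$ has rank at most $d(b-1)+1<bd$.

\section{Histograms with normalized features}\label{sec:normalized}

The theorem of~\cite{seo} does not restrict the range of $\varphi$, and its
proof, like ours, discards the elements that are not selected. The network
of~\cite{seo}, however, normalizes features to $[-1,1]$ before binning them.
This section treats that setting for finite multisets. It is not needed for
Theorems~\ref{thm:sum} and~\ref{thm:hist}.

\subsection{Capacity without discarding}

Even when no element can be hidden, the capacity remains large:

\begin{theorem}\label{thm:cube}
Consider any $t$ finite multisets.
\begin{enumerate}
\item[(a)] If $\kappa$ is as in Theorem~\ref{thm:hist} and $t(t-1)<(b+1)b^d$,
they are separated under $\p$ by a map with values in $P^d$. The inequality
holds in particular when $t\le bd$ and $b\ge3$.
\item[(b)] If $\kappa$ is continuous and not constant on $[0,1]$, they are
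separated under $\p$ by a map with values in $(-1,1)^d$, whatever $t$, $b$
and $d$ are.
\end{enumerate}
\end{theorem}

The last claim of (a) leaves out $b=2$, which in~\cite{seo} means $\delta=2$.
For $D\subseteq[-1,1]^d$, $(t,2)$-injectivity in the $\ell_\infty$-norm only
asks us to distinguish sizes, and a constant map into $P^d$ does so. Part (b)
covers the smooth overlapping kernels for which a guarantee is conjectured
in~\cite[Section 2.2]{seo}. It relies on exact real arithmetic.

\subsection{Further considerations}

\paragraph{Can a perceptron compute $\varphi$?} For finite multisets it can,
exactly. Only the values of $\varphi$ on the finitely many points that occur
matter. Choose $\ba$ so that the numbers $\ba^\top\bx$ are distinct on these
points, and interpolate each coordinate of $\varphi$ by a piecewise linear
function of $\ba^\top\bx$. The result is a ReLU network with one hidden layer.

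\paragraph{On the number of solutions.} If the multisets contain at least $m$
distinct points in total, the points in Appendix~\ref{app:main} can all be
chosen among them. The $m!$ maps then assign the data to bins in $m!$ different
ways. For the uniform kernel, small translations of $\varphi$ always give
infinitely many further solutions, which differ at every point.

\section{Conclusion}

The bounded capacity of sums and projective histograms comes from one fact:
$t-1$ multiplicities distinguish $t$ multisets, and either function can report
one multiplicity per output. For finite multisets and maps into the bin
centers, Theorem~\ref{thm:cube} gives a capacity of at least
$\lfloor b^{(d+1)/2}\rfloor$, while one-element multisets show that it is at
most $b^d$ when $D$ is infinite. We leave its exact value open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

(a) Partition $D$ into finitely many nonempty cells of diameter at most
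$\delta$, and record how many elements of $\cX$ lie in each. Multisets with the
same record can be matched cell by cell, so they are $\delta$-close. The records
are tuples of fixed length over $\{0,1,\dots,\infty\}$ and form a countably
infinite set. Enumerate it and output the index of the record. Indexing by the
computable reals instead gives a map onto that set, as in the wording
of~\cite{seo}.

(b) We make the packing argument of~\cite{seo} finite. Take a maximal set of
points in $D$ with pairwise distances greater than $\delta$, and let $N$ be its
size. The closed balls of radius $\delta$ around these points cover $D$, so
$N\ge\delta^{-d}\vol(D)/\vol(B_p(1))$. Two multisets supported on these points
are $\delta$-close only if they are equal. Hence the $n^N$ multisets that give
each point a multiplicity in $\{1,\dots,n\}$ have distinct outputs. Each has
size at most $Nn$, so
\[
  n^N\le(2CNn/\varepsilon+1)^m .
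\]
Letting $n\to\infty$ gives $m\ge N$. \qed

\section{Proof of Theorems~\ref{thm:sum} and~\ref{thm:hist}}\label{app:main}

Given a set $S$ of points, group $\cX_1,\dots,\cX_t$ into classes according to
their multiplicities on $S$. Start with $S=\emptyset$, which gives one class.
As long as some class contains two unequal multisets, add to $S$ a point at
which their multiplicities differ. Each addition increases the number of
classes, so there are at most $t-1\le m$ additions. Pad $S$ with arbitrary
points until $|S|=m$. Members of the list with the same multiplicities on $S$
are now equal.

For the sum, let $\varphi(\bx)=(1\{\bx=\bs\})_{\bs\in S}$. Then
$\asum(\cX)=(\cnt_\cX(\bs))_{\bs\in S}$, so $\varphi$ separates the list.

For the histogram, label the points of $S$ as $\bs_{i,l}$, with $1\le i\le d$
and $1\le l\le b$, in any of the $m!$ possible ways. Define
\[
  [\varphi(\bx)]_i=
  \begin{cases}
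    p_l & \text{if } \bx=\bs_{i,l}\text{ for some } l,\\
    2   & \text{otherwise.}
  \end{cases}
\]
The number $2$ and the centers other than $p_l$ are at distance at least $2/b$
from $p_l$. Thus only the copies of $\bs_{i,l}$ contribute to bin $(i,l)$, and
\[
  [\p(\cX)]_{i,l}=\kappa(0)\,\cnt_\cX(\bs_{i,l}).
\]
As $\kappa(0)>0$, the map $\varphi$ separates the list. Different labelings give
different maps, because $\bs_{i,l}$ is the only point with
$[\varphi(\bx)]_i=p_l$. \qed

\section{Proof of Theorem~\ref{thm:cube}}

It suffices to define $\varphi$ on the finite set $U$ of points that occur in
the multisets. To each of the at most $\binom t2$ pairs of unequal multisets
$\cX,\cY$, associate the nonzero function $z=\cnt_\cX-\cnt_\cY$ on $U$.

(a) A channel with values in $P$ is a coloring of $U$ with at most $b$ colors.
Say that a coloring \emph{misses} a pair if its $z$ sums to zero on every color
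class. This happens exactly when the channel gives $\cX$ and $\cY$ the same
histogram.

We choose the first $d-1$ colorings independently and uniformly at random, in
the manner of~\cite{aamand}. Each misses a given pair with probability at most
$1/b$: if $z(\bx)\neq0$ and all other points are already colored, at most one
color for $\bx$ makes all class sums vanish. The expected number of pairs missed
by all $d-1$ colorings is therefore at most
\[
  \binom t2\,b^{1-d}<\binom{b+1}2 .
\]
Fix colorings for which fewer than $\binom{b+1}2$ such pairs remain.

For the last channel we adapt the usual proof that a $k$-chromatic graph has at
least $\binom k2$ edges~\cite[Section 5.2]{diestel}. Giving every point its own
color misses no pair. Among the colorings that miss no remaining pair, take one
with the least number $k$ of classes. Merging any two classes then causes some
remaining pair to be missed. Its $z$ has sum zero on all other classes and
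opposite sums on these two. These two sums are nonzero, as the pair was not
missed before the merge. The pair thus determines the two classes, so at least
$\binom k2$ pairs remain. It follows that $k\le b$, and this coloring serves as
the last channel.

For $t=bd$ the hypothesis reads $d(bd-1)<(b+1)b^{d-1}$. Let $b\ge3$. The
inequality is clear for $d=1$, and for $d=2$ it is $(b-1)(b-2)>0$. Passing from
$d\ge2$ to $d+1$ multiplies the right side by $b$ and the left side by
$(1+\frac1d)(1+\frac b{bd-1})\le3$, so it holds for all $d$.

(b) The values of $\kappa$ on $[0,1)$ contain a bounded interval of positive
length. As in~\cite{pellegrini}, draw numbers $u_{\bx}$, $\bx\in U$,
independently and uniformly from this interval. With probability one,
$\sum_{\bx\in U}z(\bx)u_{\bx}\ne0$ for each of the finitely many $z$. Fix such
numbers, choose $r_{\bx}\in[0,1)$ with $\kappa(r_{\bx})=u_{\bx}$, and set every
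coordinate of $\varphi(\bx)$ to $p_1+r_{\bx}$. This lies in $(-1,1)$ because
$-1<p_1\le0$. For every pair of unequal multisets in the list,
\[
  [\p(\cX)]_{1,1}-[\p(\cY)]_{1,1}=\sum_{\bx\in U}z(\bx)u_{\bx}\neq0 ,
\]
so $\varphi$ separates the list. \qed

\end{document}
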